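# Shallow-depth quantum state tomography from collision probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum state tomography (QST) of a rank-$r$ state on $n$ qubits is possible with $\mathcal O(dr^2\log(d/\delta)/\epsilon^2)$ single-copy measurements, $d=2^n$, each preceded by a two-layer Clifford circuit of depth $\mathcal O(\log n)$. Cho and Kim proved this by classifying pairs of Pauli operators and diagonalizing a transfer matrix. We give a proof of about one page for the same circuits, the same shadow estimator and the same block sizes. The main step is an elementary inequality, valid for any Clifford ensemble with an invertible shadow channel. It bounds the matrix variance of the estimator in terms of the probability that two runs of a circuit give the same outcome. The only fact we use about a random Clifford gate is how it acts on a single Pauli operator. We also recover the optimal full-rank bound $\mathcal O(d^3/\epsilon^2)$.

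## 1 Introduction

The state of $n$ qubits is a density matrix $\rho$ of size $d=2^n$. In quantum state tomography (QST), one measures independent copies of an unknown $\rho$ and must produce a classical description of it. The cost is the number of copies, called the *sample complexity*. We measure the error in trace norm.

**Definition 1** ($(\epsilon,\delta)$-QST). Let $0<\epsilon\le 2$ and $0<\delta<1$. A protocol performs $(\epsilon,\delta)$-QST on a class of states if, for each $\rho$ in the class, its output satisfies
$$\Pr\big(\|\hat\rho^{\rm out}-\rho\|_{\rm tr}\ge\epsilon\big)\le\delta .$$

Larger values of $\epsilon$ need no samples, since any two states are within distance $2$.

For states of rank $r$ and constant $\delta$, joint measurements on all copies need only $\mathcal O(dr/\epsilon^2)$ samples [2, 3]. If copies are measured one at a time and nonadaptively, the optimal number is $\Theta(dr^2/\epsilon^2)$ [2, 4–6]. Random $n$-qubit Clifford measurements reach this rate up to a factor $\log d$ [5], but on a line of qubits their depth is linear in $n$.

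Cho and Kim [1] showed that depth $\mathcal O(\log n)$ gives the same guarantee. Their circuit has two staggered layers of random Clifford blocks. The hard part of their proof is the bound
$$\|\mathbb E\hat\rho^2\|_{\rm op}=\mathcal O(d)\tag{1}$$
for the single-shot shadow estimator $\hat\rho$. They expand $\mathbb E\hat\rho^2$ over pairs of Pauli operators, weighted by the probability that both are measured at once. They then perform a Weingarten average, enumerate the pairs by cases on each half-block, and compute the spectrum of the resulting transfer matrix. Later work on these circuits obtains stronger conclusions from further transfer-matrix computations [7] or from fourth moments [8], or quotes Eq. (1) as an input [9].

### 1.1 Contributions

We give a simpler proof of the rank-$r$ theorem of Ref. [1]. Equation (1) follows from two short lemmas.

1. For any Clifford ensemble, $\|\mathbb E\hat\rho^2\|_{\rm op}\le K^2C$. Here $1/K$ is a lower bound on the eigenvalues of the shadow channel, and $C$ is the worst-case collision probability. The proof is the inequality $2pq\le p^2+q^2$, applied in one fixed measurement basis.
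2. For the two-layer circuit, $C=\mathcal O(1/d)$. One averaging formula handles both layers.

The bound $K=\mathcal O(d)$ is immediate, so Eq. (1) follows. No joint statistics of Pauli pairs, case enumeration, transfer matrix or theorem on approximate designs is needed.

To our knowledge, the first lemma is new. The second is a known anticoncentration property, which we prove directly by the standard expansion in swap operators [10]. We also include a short proof of the full-rank theorem of Ref. [1]. Appendix A describes the related literature and the origin of each ingredient.

## 2 Preliminaries

We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm tr}$ for the operator, Frobenius and trace norms, and $\log$ for the base-2 logarithm. Hermitian matrices carry the real inner product $\operatorname{Tr}(AB)$. The Pauli operators $P\in\{I,X,Y,Z\}^{\otimes n}$ form an orthogonal basis for it.

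Let $\mathcal E$ be a probability distribution on Clifford unitaries. One measurement draws $U\sim\mathcal E$, applies it to $\rho$, and reads out $b\in\{0,1\}^n$. Given $U$, put
$$\Pi_b=U^\dagger|b\rangle\langle b|U,\qquad \Delta_U(A)=\sum_b\operatorname{Tr}(A\Pi_b)\,\Pi_b .$$
The outcome $b$ has probability $\operatorname{Tr}(\rho\Pi_b)$. The *shadow channel* [11] is $\mathcal M=\mathbb E_U\Delta_U$.

A Pauli operator is either diagonal or has zero diagonal. Hence $\Delta_U(P)=P$ if $UPU^\dagger$ is diagonal, and $\Delta_U(P)=0$ otherwise. Averaging gives
$$\mathcal M(P)=m_PP,\qquad m_P=\Pr_U\big(UPU^\dagger\text{ is diagonal}\big).$$
Suppose that $m_P\ge1/K$ for all $P$. Then $\mathcal M$ is invertible. Since all these maps are diagonal in the Pauli basis, the following hold for Hermitian $A$ and $B$:

- (i) $\mathcal M^{-1}$ commutes with every $\Delta_U$.
- (ii) $\operatorname{Tr}(A\,\mathcal M^{-1}(B))=\operatorname{Tr}(B\,\mathcal M^{-1}(A))$.
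- (iii) $\|\mathcal M^{-1}(A)\|_{\rm F}\le K\|A\|_{\rm F}$.

The shadow estimator of one measurement, and its average over $T$ independent measurements, are
$$\hat\rho=\mathcal M^{-1}(\Pi_b),\qquad \bar\rho=\frac1T\sum_{i=1}^T\hat\rho_i .$$
Both are unbiased, because $\mathbb E_{U,b}\Pi_b=\mathcal M(\rho)$. The worst-case *collision probability* of the ensemble is
$$C=\max_\sigma\ \mathbb E_U\sum_b\operatorname{Tr}(\sigma\Pi_b)^2,$$
where $\sigma$ ranges over all states.

## 3 Unitary ensemble

As in Ref. [1], let $k$ be an even divisor of $n$. Put $m=n/k$ and $D=2^k$. Arrange the qubits on a ring and cut it into consecutive half-blocks $L_1,R_1,\dots,L_m,R_m$ of $k/2$ qubits each, with indices taken modulo $m$.

The layer $U_1$ has one gate on each block $R_jL_{j+1}$, and the layer $U_2$ has one gate on each block $L_jR_j$. All gates are independent and uniform in the $k$-qubit Clifford group $\mathrm{Cl}(k)$. We use two ensembles:

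- The *block ensemble* is $U=U_2$ (Fig. 2a of Ref. [1]).
- The *brickwork ensemble* is $U=U_2U_1$ (Fig. 2b of Ref. [1], with the architecture of Ref. [12]).

Both have ancilla-free nearest-neighbour circuits of depth $\mathcal O(k)$ [13].

We need one standard property of $\mathrm{Cl}(k)$, which expresses its transitivity on Pauli operators.

**Fact 1.** Let $P\ne I$ be a $k$-qubit Pauli operator and let $V$ be uniform in $\mathrm{Cl}(k)$. Up to sign, each of $VPV^\dagger$ and $V^\dagger PV$ is uniform over the $D^2-1$ non-identity Pauli operators.

Of these operators, $D-1$ are diagonal. So a random gate diagonalizes a given $P\neq I$ with probability $1/(D+1)$, and the identity with probability $1$. Condition on $U_1$, if present, and apply this to the $m$ independent gates of $U_2$. For both ensembles we obtain
$$m_P\ge 1/K,\qquad K=(D+1)^m .\tag{2}$$

## 4 Sample complexity analyses

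The following statements are Theorems 1 and 2 of Ref. [1], with explicit constants. We outline the arguments here and give complete proofs in Appendices B and D.

**Theorem 1** (Rank $r$). *Let $\gamma=n/(k2^{k/2})$. Measure $T$ copies of $\rho$ with the brickwork ensemble, and obtain $\hat\rho^{\rm out}$ from $\bar\rho$ by keeping its $r$ eigenvalues of largest modulus. This performs $(\epsilon,\delta)$-QST on states of rank at most $r$ whenever*
$$T\ge 96\,e^{2\gamma}\,\frac{dr^2\ln(2d/\delta)}{\epsilon^2}.$$
*In particular, $T=\mathcal O(dr^2\log(d/\delta)/\epsilon^2)$ suffices if $k2^{k/2}=\Omega(n)$. This condition holds as soon as $k\ge2\log n$, so depth $\mathcal O(\log n)$ is enough.*

*Proof sketch.* Fix $U$. By (i)–(iii), the estimator for outcome $b$ is $\sum_cW_{bc}\Pi_c$, where $W$ is a real symmetric matrix whose rows have length at most $K$. Let $p$ and $q$ be the outcome distributions of $\rho$ and of a test state $\sigma$. Then
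$$\mathbb E_b\operatorname{Tr}(\sigma\hat\rho^2)=\sum_{b,c}p_bq_cW_{bc}^2\le\frac{K^2}2\Big(\sum_bp_b^2+\sum_cq_c^2\Big).$$
Averaging over $U$ gives $\|\mathbb E\hat\rho^2\|_{\rm op}\le K^2C$.

To bound $C$, we work on two copies of the system. The average over $U_2$ gives $1/K$ times a sum of swaps, one for each subset of its blocks. The average over $U_1$ shrinks each swap by a factor $t=2\sqrt D/(D+1)$ for every boundary of the subset. Hence $C\le2(1+t)^m/K$, and
$$\|\mathbb E\hat\rho^2\|_{\rm op}\le 2\big(2^{k/2}+1\big)^{2n/k}\le 2e^{2\gamma}d .$$
The matrix Bernstein inequality and rank-$r$ truncation finish the proof. ∎

The same argument covers open boundaries, circuits with several disconnected regions, and values of $n$ with no suitable divisor [Appendix C]. When there is no promise on the rank, one layer suffices and the factor $\log d$ disappears.

**Theorem 2** (Full rank). *Measure $T$ copies of $\rho$ with the block ensemble and output $\bar\rho$. This performs $(\epsilon,\delta)$-QST on all states whenever*
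$$T\ge\frac{d\,(D^2+D-1)^m}{\epsilon^2}\Big(1+\sqrt{2\ln(1/\delta)}\Big)^2 .$$
*In particular, for $\delta\le1/2$, $T=\mathcal O(d^3\log(1/\delta)/\epsilon^2)$ suffices if $k2^k=\Omega(n)$. This condition holds as soon as $k\ge\log n$.*

*Proof sketch.* The estimator $\hat\rho$ is a tensor product of $m$ matrices, each with spectrum $D,-1,\dots,-1$. Therefore $\|\hat\rho\|_{\rm F}^2=(D^2+D-1)^m$ for every outcome. This number controls both the mean and the bounded differences of $\|\bar\rho-\rho\|_{\rm F}$, so McDiarmid's inequality applies. ∎

## 5 Discussion

The circuit enters the proof of Theorem 1 through only two numbers. Any Clifford ensemble with $\min_Pm_P=\Omega(1/d)$ and $C=\mathcal O(1/d)$ therefore achieves the same sample complexity. The bound $K^2C$ is nearly exact for the global Clifford group. There it equals $2d+2$, while $\|\mathbb E\hat\rho^2\|_{\rm op}=2d-1$ for a pure state.

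The proof also separates the roles of the layers. The layer $U_2$ alone ensures $m_P\ge1/K$. Used alone, however, it has collision probability $2^m/K$ on pure product states. The layer $U_1$ reduces the factor $2^m$ to a constant.

Our argument keeps the factor $\log d$ of the original theorem, which comes from the matrix Bernstein inequality. Zhao [8] removes it with other estimators and higher moments. We do not know whether that result has a comparably short proof.

## Appendix A: Related work

**Tomography with two-layer Clifford circuits.** The two theorems, the protocols, the bound (2) and the extension to open boundaries are due to Cho and Kim [1]. Cho, Oh and Kim [7] use transfer matrices to bound the shadow variance of every observable, and deduce a protocol with fewer measurement settings. Ref. [9] reduces the number of settings further, and imports Eq. (1) from Ref. [1] as its Lemma 3.7. Zhao [8] obtains the logarithm-free rate in expectation when $k2^{k/2}\ge 92n/\ln2$. That proof uses a four-copy Clifford expansion and a covariance concentration theorem. We do not reprove these extensions. Shallow circuits for a different measurement, based on mutually unbiased bases, are studied in Ref. [14].

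**Structure of the inverse channel.** Ref. [9, Sec. 2.3 and Lemma 3.5] observes that $\mathcal M^{-1}$ acts symmetrically on the matrices that are diagonal in a Clifford measurement basis. It uses this for fast post-processing and to control the variance caused by reusing a basis. Lemma 1 below combines this observation with the classical Schur test.

**Anticoncentration.** Writing a collision probability as a sum over identity and swap configurations, with a penalty for each domain wall, is a standard method for random circuits [10]. Our penalty $t$ is Lubkin's mean purity of half of a random pure state [15]. For sufficiently large blocks, $C=\mathcal O(1/d)$ also follows from the design theorem of Ref. [12] or from the covariance bounds of Ref. [8]. We use neither. A related principle appears in Ref. [16], where anticoncentration of local random circuits is shown to imply the approximate state 2-design property.

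**Concentration.** Applying the matrix Bernstein inequality and then using low rank to pass to the trace norm is the method of Guţă, Kahn, Kueng and Tropp [5], which Ref. [1] also follows. The use of McDiarmid's inequality for full-rank states comes from Refs. [1, 17]. Our only change there is to replace two Pauli sums by the spectrum of $\hat\rho$.

## Appendix B: Proof of Theorem 1

We first reduce the variance to the collision probability.

**Lemma 1.** *For any Clifford ensemble with $m_P\ge1/K$ for all $P$, and for any state $\rho$,*
$$\|\hat\rho\|_{\rm op}\le K,\qquad\|\mathbb E\hat\rho^2\|_{\rm op}\le K^2C .$$

*Proof.* By (iii), $\|\hat\rho\|_{\rm op}\le\|\mathcal M^{-1}(\Pi_b)\|_{\rm F}\le K$.

Now fix $U$. The map $\Delta_U$ fixes $\Pi_b$, so by (i) it also fixes $\mathcal M^{-1}(\Pi_b)$. That is,
$$\mathcal M^{-1}(\Pi_b)=\sum_cW_{bc}\Pi_c,\qquad W_{bc}=\operatorname{Tr}\big(\Pi_c\,\mathcal M^{-1}(\Pi_b)\big)\in\mathbb R .$$
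The $\Pi_c$ are mutually orthogonal rank-one projectors, so $\sum_cW_{bc}^2=\|\mathcal M^{-1}(\Pi_b)\|_{\rm F}^2\le K^2$. By (ii), $W$ is symmetric, so also $\sum_bW_{bc}^2\le K^2$.

Let $\sigma$ be any state, and put $p_b=\operatorname{Tr}(\rho\Pi_b)$ and $q_c=\operatorname{Tr}(\sigma\Pi_c)$. Outcome $b$ has probability $p_b$ and gives $\hat\rho^2=\sum_cW_{bc}^2\Pi_c$. Therefore
$$\mathbb E_b\operatorname{Tr}(\sigma\hat\rho^2)=\sum_{b,c}p_bq_cW_{bc}^2\le\sum_{b,c}\frac{p_b^2+q_c^2}2W_{bc}^2\le\frac{K^2}2\Big(\sum_bp_b^2+\sum_cq_c^2\Big).$$
Averaging over $U$ gives $\operatorname{Tr}(\sigma\,\mathbb E\hat\rho^2)\le K^2C$. Since $\mathbb E\hat\rho^2$ is positive semidefinite and $\sigma$ is arbitrary, the claim follows. ∎

**Lemma 2.** *The brickwork ensemble satisfies $C\le2(1+t)^m/K$, where $K=(D+1)^m$ and $t=2\sqrt D/(D+1)$.*

*Proof.* Take two copies of a set $A$ of $a$ qubits. Let $S_A$ swap the copies, and let $J_A=\sum_{b\in\{0,1\}^a}|b,b\rangle\langle b,b|$. Both operators are tensor products over the qubits of $A$, and the one-qubit case gives
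$$S_A=2^{-a}\sum_{P\in\{I,X,Y,Z\}^{\otimes a}}P\otimes P,\qquad J_A=2^{-a}\sum_{P\in\{I,Z\}^{\otimes a}}P\otimes P .$$

*One gate.* Consider a block $B$ of $k$ qubits, and let $\Phi(O)=\mathbb E_V\,V^{\dagger\otimes2}OV^{\otimes2}$ with $V$ uniform in $\mathrm{Cl}(k)$. By Fact 1, for $P\ne I$,
$$\Phi(P\otimes P)=\frac1{D^2-1}\sum_{Q\ne I}Q\otimes Q=\frac{DS_B-I}{D^2-1}.\tag{3}$$
Let $H$ be either half of $B$. Each of $DJ_B$ and $\sqrt D\,S_H$ is the identity plus $D-1$ terms $P\otimes P$ with $P\ne I$. So $\Phi$ maps both to
$$I+\frac{DS_B-I}{D+1}=\frac{D\,(I+S_B)}{D+1}.$$
It follows that
$$\Phi(J_B)=\frac{I+S_B}{D+1},\qquad\|\Phi(S_H)\|_{\rm op}=t .\tag{4}$$
Moreover, $\Phi$ fixes $I$ and $S_B$, which have norm $1$.

*Two layers.* Write $J$ for $J_A$ when $A$ contains all $n$ qubits. Then
$$\sum_b\operatorname{Tr}(\sigma\Pi_b)^2=\operatorname{Tr}\big(\sigma^{\otimes2}\,U^{\dagger\otimes2}JU^{\otimes2}\big),$$
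so $C\le\|\mathbb E\,U^{\dagger\otimes2}JU^{\otimes2}\|_{\rm op}$. We first average over $U_2$. By Eq. (4),
$$\mathbb E\,U_2^{\dagger\otimes2}JU_2^{\otimes2}=\bigotimes_{j=1}^m\frac{I+S_{L_j}S_{R_j}}{D+1}=\frac1K\sum_{x\in\{0,1\}^m}\ \bigotimes_{j=1}^mS_{L_j}^{x_j}S_{R_j}^{x_j}.$$
Regrouping the factors into the blocks $R_jL_{j+1}$ and averaging over $U_1$ gives
$$\mathbb E\,U^{\dagger\otimes2}JU^{\otimes2}=\frac1K\sum_{x\in\{0,1\}^m}\ \bigotimes_{j=1}^m\Phi\big(S_{R_j}^{x_j}S_{L_{j+1}}^{x_{j+1}}\big).$$
The $j$-th factor has norm $1$ if $x_j=x_{j+1}$, and norm $t$ otherwise. Put $y_j=x_j\oplus x_{j+1}$. Since $x$ is determined by $x_1$ and $y$,
$$C\le\frac1K\sum_x\prod_jt^{\,x_j\oplus x_{j+1}}\le\frac2K\sum_{y\in\{0,1\}^m}\prod_jt^{\,y_j}=\frac{2(1+t)^m}K .\qquad∎$$

The remaining step uses a standard inequality, which is Theorem 1.4 of Ref. [18] applied to $X_i$ and to $-X_i$.

**Theorem** (Matrix Bernstein inequality). *Let $X_1,\dots,X_T$ be independent Hermitian $d\times d$ random matrices with $\mathbb EX_i=0$, $\|X_i\|_{\rm op}\le R$ and $\|\mathbb EX_i^2\|_{\rm op}\le v$. For $\eta>0$,*
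$$\Pr\Big(\Big\|\frac1T\sum_iX_i\Big\|_{\rm op}\ge\eta\Big)\le2d\exp\Big(-\frac{T\eta^2}{2v+2R\eta/3}\Big).$$

*Proof of Theorem 1.* Set $v=2e^{2\gamma}d$. Equation (2) and the two lemmas give
$$\|\mathbb E\hat\rho^2\|_{\rm op}\le2K(1+t)^m=2\big(\sqrt D+1\big)^{2m}=2d\big(1+2^{-k/2}\big)^{2n/k}\le v .$$
This chain also shows that $2K\le v$.

Let $X_i=\hat\rho_i-\rho$. Then $\mathbb EX_i=0$ and $\|X_i\|_{\rm op}\le K+1\le v$. Also $0\preceq\mathbb EX_i^2=\mathbb E\hat\rho^2-\rho^2\preceq vI$. Take $\eta=\epsilon/(4r)\le1/2$. For the stated $T$,
$$\Pr\big(\|\bar\rho-\rho\|_{\rm op}\ge\eta\big)\le2d\exp\Big(-\frac{T\eta^2}{3v}\Big)\le\delta .$$

Suppose that $\|\bar\rho-\rho\|_{\rm op}<\eta$. By the Eckart–Young–Mirsky theorem, $\hat\rho^{\rm out}$ is a closest matrix of rank at most $r$ to $\bar\rho$ in operator norm. Since $\rho$ has rank at most $r$, we get $\|\hat\rho^{\rm out}-\bar\rho\|_{\rm op}<\eta$. The difference $\hat\rho^{\rm out}-\rho$ has rank at most $2r$, so
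$$\|\hat\rho^{\rm out}-\rho\|_{\rm tr}\le2r\,\|\hat\rho^{\rm out}-\rho\|_{\rm op}<4r\eta=\epsilon .\qquad∎$$

*Remark.* If the rank-$r$ approximation is only within a factor $2$ of optimal, the last step holds with $6r$ in place of $4r$. The proof therefore also covers the faster approximate truncation used in Ref. [1].

## Appendix C: Open boundary conditions

Here $k\ge2$ is even but need not divide $n$, and again $\gamma=n/(k2^{k/2})$. Let each layer consist of independent uniform Clifford gates on the blocks of some partition of the qubits. We make two assumptions:

- Each $U_1$ block meets at most two $U_2$ blocks.
- Every nonempty intersection of a $U_1$ block with a $U_2$ block has at least $k/2$ qubits.

Form a graph whose vertices are the $U_2$ blocks, with one edge for each $U_1$ block that meets two of them. Let $\ell$ be its number of connected components. An open chain has $\ell=1$.

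There are $M\le2n/k$ blocks in $U_2$, with dimensions $D_j\ge2^{k/2}$. The argument for Eq. (2) gives $m_P\ge1/K$ with
$$K=\prod_{j=1}^M(D_j+1)\le e^{2\gamma}d .$$

Equation (3) and the first identity in Eq. (4) hold for blocks of any size. Suppose that a $U_1$ block $B$ splits into parts $H$ and $H'$ of dimensions $\alpha$ and $\beta$. Equation (3) with $D=\alpha\beta$ gives
$$\Phi(S_H)=\frac{\alpha(\beta^2-1)I+\beta(\alpha^2-1)S_B}{\alpha^2\beta^2-1},\qquad\|\Phi(S_H)\|_{\rm op}=\frac{\alpha+\beta}{\alpha\beta+1}\le s,$$
where $s=2^{1-k/2}\le1$. The expansion in Lemma 2 now yields
$$KC\le\sum_{x\in\{0,1\}^M}\ \prod_{\text{edges }ij}s^{\,x_i\oplus x_j}\le2^\ell(1+s)^{M-\ell}\le2^\ell e^{4\gamma}.$$
For the second inequality we kept only the edges of a spanning forest.

Lemma 1 gives $\|\mathbb E\hat\rho^2\|_{\rm op}\le2^\ell e^{6\gamma}d$, and the proof of Theorem 1 goes through with this value of $v$. The sample complexity is unchanged up to a constant when $\ell$ and $\gamma$ are bounded.

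In particular, for any $n\ge2$, take $k=2\lceil\log n\rceil$ and cut the line into cells of between $k/2$ and $k$ qubits. Let $U_2$ act on the pairs of cells $(1,2),(3,4),\dots$ and $U_1$ on $(2,3),(4,5),\dots$, with each unpaired cell forming its own block. Then $\ell=1$, $\gamma\le1$, and the depth is $\mathcal O(\log n)$.

## Appendix D: Proof of Theorem 2

**Theorem** (McDiarmid's inequality [19]). *Let $f$ be a function of $T$ independent random variables that changes by at most $c$ when any one of them is changed. For $u>0$,*
$$\Pr(f\ge\mathbb Ef+u)\le\exp\big(-2u^2/(Tc^2)\big).$$

*Proof of Theorem 2.* For the block ensemble, $\mathcal M$ is a tensor product over the blocks. By Section 3, each factor fixes $I$ and divides the other Pauli operators by $D+1$. Its inverse is therefore $A\mapsto(D+1)A-\operatorname{Tr}(A)I$.

The projector $\Pi_b$ is a tensor product of rank-one projectors $\pi_j$, so
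$$\hat\rho=\bigotimes_{j=1}^m\big((D+1)\pi_j-I\big),\qquad\|\hat\rho\|_{\rm F}^2=(D^2+D-1)^m=:\Lambda .$$

Let $f=\|\bar\rho-\rho\|_{\rm F}$. The $\hat\rho_i$ are independent and $\mathbb E\bar\rho=\rho$. Hence
$$(\mathbb Ef)^2\le\mathbb Ef^2=\frac1{T^2}\sum_i\mathbb E\|\hat\rho_i-\mathbb E\hat\rho_i\|_{\rm F}^2\le\frac\Lambda T .$$
Changing one $\hat\rho_i$ changes $f$ by at most $2\sqrt\Lambda/T$. McDiarmid's inequality gives
$$\Pr\Big(f\ge\sqrt{\Lambda/T}\,\big(1+\sqrt{2\ln(1/\delta)}\big)\Big)\le\delta .$$
Since $\|\bar\rho-\rho\|_{\rm tr}\le\sqrt d\,f$, the stated $T$ suffices. Finally,
$$\Lambda\le d^2(1+1/D)^m\le d^2e^{n/(k2^k)},$$
which is $\mathcal O(d^2)$ when $k2^k=\Omega(n)$. ∎

*Remark.* Ref. [1] runs this protocol with a fixed list of settings, and the proof covers that version too. On each block there are $D+1$ Clifford gates, defining mutually unbiased bases, such that every Pauli operator $P\ne I$ is diagonalized by exactly one of them [20]. The average of $\Delta_U$ over the $(D+1)^m$ product settings is thus the same channel $\mathcal M$. If every setting is used equally often, the $\hat\rho_i$ are still independent, $\|\hat\rho_i\|_{\rm F}^2=\Lambda$, and $\mathbb E\bar\rho=\rho$. These are the only properties used above.
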